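# An Inverse-Square Law for Stochastic Training through Soft-Radial Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-Radial Projection (SRP), introduced by Schneider and Kuhn, maps $\mathbb R^n$ onto the interior of a convex set with a Jacobian that is invertible almost everywhere. Its purpose is to keep training from sticking to the boundary. We ask whether it still does so when gradients are noisy. For constant-step stochastic gradient descent (SGD) on a convex loss, the answer depends on one number, the limit $\Lambda=\lim_{s\to\infty}s^2r'(s)$ of the radial contraction $r$. The exponential and hyperbolic contractions have $\Lambda=0$. Gaussian noise then drives the decisions to the boundary almost surely, at every step size, even from an interior optimum. The rational contraction is exactly critical and has a step-size threshold. We compute it for generic losses on polytopes and smooth bodies, and we identify all possible boundary limits. Heavier tails are stable at every step size but approach boundary optima strictly more slowly. Only an inverse-square tail is both stable and as fast as the layer allows.

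## 1 Introduction

A feasibility layer should let a model recover when its output strays far outside the feasible set. Hard radial clipping does not, because the loss is constant along exterior rays. Schneider and Kuhn [1] restore a nonzero derivative along these rays. We show that this derivative competes with a second-order effect of gradient noise, and we determine which of the two prevails.

**Setup.** Let $\mathcal C\subset\mathbb R^n$, $n\ge2$, be compact and convex, with the anchor $0$ in its interior and with gauge $\gamma$. For a contraction $r$ increasing to $1$, the layer of [1] is
$$p(u)=r(\|u\|^2)\,\frac{u}{\max\{1,\gamma(u)\}}.$$
As in [1, Section 3], we minimize a convex loss $\ell$ over $\mathcal C$ through $\ell\circ p$. With $J$ the Jacobian of $p$ and $g_k$ a noisy gradient of $\ell$ at the decision $x_k=p(u_k)$, SGD reads
$$u_{k+1}=u_k-\eta\,J(u_k)^\top g_k. \tag{1}$$

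**Saturation by noise.** Far from $\mathcal C$, a step of (1) is almost perpendicular to $u_k$. It therefore adds a term of order $\eta^2\|u_k\|^{-2}$ to $\|u_k\|^2$. The restoring term has the same order in $\|u_k\|$ precisely when $1-r(\|u\|^2)$ decays like $\|u\|^{-2}$. This leads to three regimes, indexed by $\Lambda=\lim s^2r'(s)$.

| Tail | Interior optimum | Approach to a boundary optimum in $K$ steps |
|---|---|---|
| $\Lambda=0$ (exponential, hyperbolic) | saturates for every $\eta$ | average gap $\Theta(K^{-1/2})$ |
| $0<\Lambda<\infty$ (rational) | ergodic below a threshold $\eta^\star$, saturates above it | average gap $\Theta(K^{-1/2})$ |
| $\Lambda=\infty$ | ergodic for every $\eta$ | strictly slower |

**Related work.** The convergence guarantee in [1] assumes that the iterates stay in a compact set. Norm growth under exact scale invariance is known [2–4], as is its equilibrium with weight decay [5]. Neither setting has the transition studied here. Appendix A gives a fuller comparison and credits the proof techniques.

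**Contributions.**
- We prove the three regimes for every convex body, without assuming bounded iterates (Theorem 3.1).
- For generic losses on polytopes and smooth bodies, we give the exact threshold and the exact set of boundary limits (Theorem 3.4).
- We prove matching rates at boundary optima, and show that unconditional stability loses this rate (Theorem 3.5).
- For any network with an affine output layer, we show that all three contractions of [1] lead to divergent parameters above an explicit step size (Theorem 4.1).

**Notation.** We write $\mathbb E_k$ for expectation given the history up to $u_k$, and $\Delta$ for a one-step increment. Positive constants $c,C$ may depend on the problem and on $\eta$, and may change between lines. The relation $\alpha_k\asymp\beta_k$ means that the ratio eventually lies between two positive, possibly random, constants. We set $\ell^\star=\min_{\mathcal C}\ell$, $q(u)=u/\gamma(u)\in\partial\mathcal C$, $q_k=q(u_k)$ and $t_k=\|u_k\|$.

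## 2 Radial Dynamics of the Layer

**Assumption 2.1 (Contraction).** The function $r:[0,\infty)\to(0,1)$ is $C^1$, satisfies $r'>0$ on $(0,\infty)$, and tends to $1$. The limit $\Lambda=\lim_{s\to\infty}s^2r'(s)\in[0,\infty]$ exists. If $\Lambda=\infty$, then $r'$ is doubling: $r'(\tilde s)\le Cr'(s)$ whenever $s,\tilde s\ge1$ and $\tilde s/s\in[1/2,2]$.

The rational contraction $\varepsilon+(1-\varepsilon)s/(s+\lambda)$ has $\Lambda=(1-\varepsilon)\lambda$. The other two families in [1] replace $s/(s+\lambda)$ by $1-e^{-s/\lambda}$ or $\tanh(s/\lambda)$, and have $\Lambda=0$. Replacing it by $1-(1+s/\lambda)^{-1/2}$ gives $\Lambda=\infty$.

**Assumption 2.2 (Loss and noise).** The loss $\ell$ is convex and $C^2$ near $\mathcal C$. Given the past, the law of $g_k$ depends only on $x_k$, and:

- (a) it has mean $\nabla\ell(x_k)$, uniformly bounded eighth moment, and covariance $\Sigma(x_k)$, where $\Sigma$ is continuous and positive definite on $\mathcal C$;
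- (b) it has a density that is bounded away from zero on each ball, uniformly in $x_k$.

Least squares with Gaussian label noise is an example. Both assumptions are in force in Sections 2 and 3.

**Boundary quantities.** Let $\Gamma$ be the closure of the set of pairs $(q,\nabla\gamma(q))$, where $q\in\partial\mathcal C$ is a point of differentiability. This set is compact. Each $(q,\nu)\in\Gamma$ has $\nu\in\partial\gamma(q)$, so $\langle\nu,q\rangle=1$ and $\langle\nu,\cdot\rangle\le1$ on $\mathcal C$. Put $P=I-\nu q^\top$, a projection with range $q^\perp$. For $u\notin\mathcal C$,
$$J(u)^\top g=\frac{r}{\gamma(u)}\,Pg+2r'\,\langle g,q\rangle\,u, \tag{2}$$
where $q=q(u)$ and $r,r'$ are evaluated at $\|u\|^2$. At kinks we use any measurable choice of $\nu$ with $(q,\nu)\in\Gamma$. On $\mathcal C$ we use $J=rI+2r'uu^\top$.

Define the following continuous functions on $\Gamma$:
$$m=\langle\nabla\ell(q),q\rangle,\qquad B=\|q\|^2\Big(\|P\nabla\ell(q)\|^2+\operatorname{tr}\big(P\Sigma(q)P^\top\big)\Big)>0,\qquad \tau=\frac{4m}{B}.$$
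Here $m$ measures the inward pull of the loss and $B$ measures the tangential agitation. The two can be compared through $V=\|u\|^4$.

**Lemma 2.3 (Radial drift).** *Let $\Lambda_t=t^4r'(t^2)$. The following hold uniformly as $t=t_k\to\infty$.*

- *(a) If $\Lambda<\infty$, then $\mathbb E_k(\Delta V)^2=O(1)$ and $\mathbb E_k\Delta V=D(q_k,\nu_k)+o(1)$, where $D=2\eta B\,(\eta-\Lambda\tau)$.*
- *(b) If $\Lambda=\infty$, then $\mathbb E_k\Delta V=-8\eta\Lambda_t\,(m(q_k)+o(1))$.*

Let $\tau_+=\max_\Gamma\tau$. The next result does not use Assumption 2.2(b), so it also covers bounded noise.

**Proposition 2.4 (Escape from large outputs).** *If $\Lambda<\infty$ and $\eta>\Lambda\tau_+$, then $t_k\asymp k^{1/4}$ with probability at least $1-C\|u_0\|^{-4}$. For the exponential and hyperbolic contractions, the decaying steps $\eta_k=\eta(k+1)^{-\alpha}$, $0\le\alpha<1/2$, also give $t_k\to\infty$ with probability at least $1-C\|u_0\|^{-4}$.*

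## 3 Optimization Guarantees

The drift $D$ can have both signs on $\Gamma$, however small $\eta$ is. But the direction of $u_k$ moves much faster than its norm, so only directions where the iterates linger matter.

**Arbitrary convex bodies.** Let $Z=\{(q,\nu)\in\Gamma:P\nabla\ell(q)=0\}$. We call (1) *ergodic* if it has a stationary law on $\mathbb R^n$ to which the law of $u_k$ converges in total variation from every start. The limiting law of $x_k$ then lives in $\operatorname{Int}(\mathcal C)$.

**Theorem 3.1 (Inverse-square law).** *Suppose that all minimizers of $\ell$ on $\mathcal C$ are interior. Then $Z\ne\emptyset$ and $\tau_-:=\min_Z\tau>0$.*

- *(a) If $\eta<\Lambda\tau_-$, then (1) is ergodic. When $\Lambda=\infty$, this covers every $\eta>0$.*
- *(b) If $\eta>\Lambda\tau_+$, then from every start, almost surely,*
$$t_k\asymp k^{1/4}\qquad\text{and}\qquad\liminf_k\ell(x_k)\ge\min_{\partial\mathcal C}\ell>\ell^\star.$$
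*When $\Lambda=0$, this covers every $\eta>0$.*

**The exact threshold.** For generic losses, the gap between $\tau_-$ and $\tau_+$ can be closed.

**Definition 3.2 (Traps and nondegeneracy).** A *trap* is a local minimizer of $\ell|_{\partial\mathcal C}$ that does not minimize $\ell$ on $\mathcal C$. The set of traps is $\mathcal T$. The problem is *nondegenerate* if $\ell$ has a unique minimizer $x^\star$ on $\mathcal C$, with $\nabla\ell(x^\star)\neq0$ in case $x^\star\in\partial\mathcal C$, and one of the following holds.

- (P) $\mathcal C$ is a polytope. Whenever $(q,\nu)\in Z$ and $q\ne x^\star$, the point $q$ lies in the relative interior of a facet and is the only minimizer of $\ell$ on that facet.
- (S) $\partial\mathcal C$ is $C^2$, and all critical points of $\ell|_{\partial\mathcal C}$ have nonsingular Hessian.

**Lemma 3.3 (Traps and genericity).** *At a trap $q$, the gauge is differentiable, $m(q)>0$, and $\nabla\ell(q)=m(q)\nabla\gamma(q)$. In particular, $\tau(q)>0$ is well defined. If $\mathcal C$ is a polytope or has $C^2$ boundary, then $\ell+\langle b,\cdot\rangle$ is nondegenerate for almost every $b\in\mathbb R^n$.*

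A nondegenerate problem thus has finitely many traps.

**Theorem 3.4 (Exact threshold and limits).** *Let the problem be nondegenerate, let $\Lambda<\infty$, and suppose that $\eta\ne\Lambda\tau(q)$ for all $q\in\mathcal T$. Put*
$$\mathcal A_\eta=\{q\in\mathcal T:\eta>\Lambda\tau(q)\}\ \cup\ \big(\{x^\star\}\cap\partial\mathcal C\big).$$
*If $\mathcal A_\eta=\emptyset$, then (1) is ergodic. Otherwise, from every start, almost surely $t_k\asymp k^{1/4}$ and $x_k$ converges to a point of $\mathcal A_\eta$. Every point of $\mathcal A_\eta$ is the limit with positive probability.*

The critical step size is therefore
$$\boxed{\ \eta^\star=\min_{q\in\mathcal T}\ \frac{4\Lambda\,\langle\nabla\ell(q),q\rangle}{\|q\|^2\operatorname{tr}\big(P\Sigma(q)P^\top\big)}\ } \tag{3}$$
with $\eta^\star=\infty$ if there is no trap. For an interior optimum, training is ergodic below $\eta^\star$. Above $\eta^\star$, apart from the finitely many excluded step sizes, it converges to a wrong decision. For a boundary optimum and $\eta<\eta^\star$, SGD converges to $x^\star$ itself, although neither the step size nor the noise decreases.

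*Proof intuition.* Over a long block of steps in which the norm barely changes, the direction spends almost all its time near local minimizers of $\ell|_{\partial\mathcal C}$. The sign of $D$ there decides whether the norm falls or grows. If it grows, the angular step $\eta/t_k^2$ decays like $k^{-1/2}$ and the direction freezes.

**The price of stability.** Theorem 3.1 suggests choosing $\Lambda=\infty$. This choice has a cost at boundary optima.

**Theorem 3.5 (Rates at a boundary optimum).** *Let $x^\star\in\partial\mathcal C$ be a minimizer with $\nabla\ell(x^\star)\ne0$.*

- *(a) Under the hypotheses of Theorem 3.4, assume that $\ell(x)-\ell^\star\ge c\|x-x^\star\|^2$ on $\mathcal C$. Almost surely on the event $x_k\to x^\star$,*
$$\frac1K\sum_{k<K}\big(\ell(x_k)-\ell^\star\big)\asymp K^{-1/2}.$$
- *(b) If $\Lambda=\infty$, then $\sqrt k\,(\ell(x_k)-\ell^\star)\to\infty$ almost surely, for every $\eta>0$.*

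A faster tail than the rational one does not improve the order of convergence. Within Assumption 2.1, ergodicity at interior optima for small steps and the rate $K^{-1/2}$ at boundary optima hold together if and only if $0<\Lambda<\infty$.

## 4 End-to-End Networks

Divergence also occurs when $u$ is produced by a network. Let $u=WF_\phi(\xi)$, where $\xi$ is the input. The features $F_\phi(\xi)$ are continuous in $\phi$ and include a coordinate equal to $1$, the bias. With i.i.d. inputs $\xi_k$, the last layer is updated by
$$W_{k+1}=W_k-\eta\,J(u_k)^\top g_k\,F_{\phi_k}(\xi_k)^\top.$$
The hidden parameters $\phi_k$ may follow any nonanticipating rule. For a unit vector $v$, let $\psi_v(t)=\|p(tv)\|$, and let $\psi_v'$ be its left derivative.

**Theorem 4.1 (Divergence for arbitrary architectures).** *Let Assumption 2.1 hold with $\Lambda<\infty$. Given the past and $\xi_k$, suppose that $g_k$ has mean of norm at most $G$, covariance at least $\sigma^2I\succ0$, and uniformly bounded fourth moment. Then*
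$$\eta_0=\frac{2G}{(n-1)\sigma^2}\,\sup_{t>0,\ \|v\|=1}\frac{t^3\psi_v'(t)}{\psi_v(t)^2}$$
*is finite. For $\eta>\eta_0$, we have $\|(W_k,\phi_k)\|\to\infty$ almost surely from every initialization.*

The loss need not be convex here, and the noise may be bounded.

## 5 Worked Examples

In the first three cases, $\ell(x)=\frac12\|x-x^\star\|^2$ with $x^\star$ interior, and the noise is $\mathcal N(0,\sigma^2I)$. We use $\operatorname{tr}(PP^\top)=n-2+\|q\|^2\|\nu\|^2\ge n-1$.

*Case 1: Any convex body, with $x^\star=0$.* Here $m=\|q\|^2$, so $\tau\le4/((n-1)\sigma^2)$. Equality holds on $Z$, where $\nu$ is parallel to $q$. Hence $\tau_-=\tau_+$, and Theorem 3.1 gives the same sharp threshold for every body:
$$\eta^\star=\frac{4\Lambda}{(n-1)\sigma^2}.$$

*Case 2: The unit ball, with $x^\star\neq0$.* The only trap is $x^\star/\|x^\star\|$, and $\eta^\star=4\Lambda(1-\|x^\star\|)/((n-1)\sigma^2)$.

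*Case 3: Polytopes.* Let the facet inequalities be $\langle\nu_i,x\rangle\le1$. Put $m_i=(1-\langle\nu_i,x^\star\rangle)/\|\nu_i\|^2$ and $q^{(i)}=x^\star+m_i\nu_i$. For almost every $x^\star$, the traps are the points $q^{(i)}$ that lie in $\mathcal C$, and
$$\eta^\star=\min_{i:\,q^{(i)}\in\mathcal C}\frac{4\Lambda m_i}{\sigma^2\|q^{(i)}\|^2\big(n-2+\|q^{(i)}\|^2\|\nu_i\|^2\big)}.$$

*Case 4: Linear programs.* A generic linear loss on a polytope has no traps and satisfies the growth condition of Theorem 3.5. With any of the three contractions of [1] and any $\eta>0$, SGD converges almost surely to the optimal vertex, with average gap $\Theta(K^{-1/2})$.

## 6 Conclusion

An invertible Jacobian does not by itself prevent saturation under stochastic training. The tail of the contraction decides, and the critical tail is the inverse square. Of the three families proposed in [1], only the rational one has a stable range of constant step sizes at interior optima. That range is proportional to $(1-\varepsilon)\lambda$.

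**Limitations.** The results are asymptotic. For small $\eta$, the first escape from an interior optimum may take very long. The finitely many critical step sizes are not classified. The exact threshold concerns the latent iteration (1), and for networks we prove only a sufficient condition for divergence. Weight decay and Adam, the optimizer in the experiments of [1], are not covered.

## Appendix A. Related Work

**Feasibility layers.** SRP softens hard radial layers such as RAYEN [6]. Schneider and Kuhn [1] rule out a global Polyak–Łojasiewicz inequality and observe that the rational contraction retains larger gradients far from $\mathcal C$. Their stationarity result assumes compact iterates and square-summable steps, so it does not conflict with ours. Hidden-convexity guarantees [7] require a Lipschitz inverse, which $p$ does not have.

**Scale invariance.** Perpendicular steps increase the norm and reduce the effective step size [2, 3]. Arora, Li and Lyu [4] turn this into stationarity rates for smooth scale-invariant losses. Their mechanism underlies the $k^{1/4}$ growth here. In their setting the norm never decreases, while weight decay [5] supplies a restoring force that grows with the norm. In SRP, the restoring force vanishes at infinity and its sign depends on the direction.

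**Long-run behavior of SGD.** The stationary laws in [8, 9] are obtained under strong convexity or coercivity, whereas $\ell\circ p$ is bounded. Stochastic collapse [10] is a related noise-induced attraction, toward invariant sets of parameters rather than toward infinity.

**Techniques.** Passing to a power of the norm follows Lamperti [11], and using blocks of state-dependent length follows [12, Chapter 19]. Steps 1 and 2 of Lemma B.2 adapt the closed-measure method [13, 14]. Avoidance of smooth saddles goes back to [15], and avoidance of repulsive kinks is studied in [16]. We need bounds on occupation times rather than nonconvergence, so we prove these directly. The potential $\langle u,x^\star\rangle$ is borrowed from Novikoff's perceptron argument.

## Appendix B. Proofs

We use the following standard facts. Here $M_k$ is a square-integrable martingale with $M_0=0$.

- *Hájek–Rényi–Chow.* For increasing $b_k>0$, $\mathbb P(\exists k:|M_k|\ge b_k)\le\sum_k\mathbb E(M_k-M_{k-1})^2/b_k^2$.
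- *Strong law.* Almost surely, $M_k=o(\langle M\rangle_k)+O(1)$, where $\langle M\rangle$ is the predictable variation.
- *Robbins–Siegmund.* If nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-\alpha_k+\beta_k$ and $\sum\beta_k<\infty$, then almost surely $X_k$ converges and $\sum\alpha_k<\infty$.
- *Lévy's law.* If $E$ is shift-invariant and $\pi(u)=\mathbb P_u(E)$, then $\pi(u_k)$ is a martingale converging almost surely to $1_E$.
- *Ergodicity* [12, Chapters 9, 10 and 13]. An irreducible aperiodic chain is ergodic if some small set is reached almost surely from everywhere and has uniformly bounded mean return time.

### B.1 Proofs of Section 2

If $\Lambda<\infty$, then $1-r(s)=(\Lambda+o(1))/s$. If $\Lambda=\infty$, doubling gives $sr'(s)\le C(r(2s)-r(s))$. In both cases $sr'(s)\to0$, so $J$ is bounded.

On $\mathcal C$ we have $J\succeq r(0)I$. Off $\mathcal C$, the radial part of (2) determines $\langle g,q\rangle$, and the remaining part then determines $g$. Thus $J^{-1}$ is bounded on bounded sets. By Assumption 2.2(b), for every $R$ there is $c_R>0$ such that
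$$\mathbb P_u(u_1\in S)\ge c_R\operatorname{vol}(S)\qquad\text{for }\|u\|\le R\text{ and Borel }S\subset\{\|\cdot\|\le R\}. \tag{4}$$
Hence the chain is irreducible and aperiodic, and balls are small sets.

**Proof of Lemma 2.3.** The two terms in (2) are orthogonal, and $1/\gamma(u)=\|q\|/t$. Therefore
$$X:=t^2\,\Delta\|u\|^2=-4\eta\Lambda_t\langle g,q\rangle+\eta^2r^2\|q\|^2\|Pg\|^2+4\eta^2(\Lambda_t/t^2)^2\langle g,q\rangle^2, \tag{5}$$
and $\Delta V=2X+X^2/t^4$. We have $\Lambda_t/t^2\to0$ and $x_k-q_k\to0$ uniformly. Taking expectations gives both drift formulas. For $\Lambda<\infty$, the bound $|X|\le C(1+\|g\|^2)$ gives the second-moment estimate. ∎

**Lemma B.1 (Growth in a cone).** *Let $\Lambda<\infty$ and let $U\subset\partial\mathcal C$ be closed. Suppose that $D\ge2d>0$ on $\{(q,\nu)\in\Gamma:q\in U\}$. Let $\zeta$ be the first $k$ for which $q_k\notin U$ or $V_k<(V_0+dk)/2$. For large $V_0$, the probability that $\zeta<\infty$ and $V_\zeta<(V_0+d\zeta)/2$ is at most $C/V_0$. On $\{\zeta=\infty\}$, almost surely $V_k\asymp k$.*

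*Proof.* Before $\zeta$, the drift of $V$ lies in $[d,C]$ and its increments have bounded variance. Let $M$ be the martingale part of $V_{k\wedge\zeta}$. The event in question forces $M_\zeta\le-(V_0+d\zeta)/2$. By Hájek–Rényi–Chow, its probability is at most $C\sum_{k\ge1}(V_0+dk)^{-2}\le C/V_0$. The strong law gives $M_k=o(k)$, which proves the last claim. ∎

**Proof of Proposition 2.4.** For constant steps, take $U=\partial\mathcal C$.

For decaying steps, take $d=\min_\Gamma B$ and replace $dk$ by $d\sum_{j<k}\eta_j^2\asymp k^{1-2\alpha}$ in the definition of $\zeta$. Both contractions satisfy $\Lambda_t\le Ce^{-ct^2}$. Hence $\Lambda_{t_k}/\eta_k$ is uniformly small before $\zeta$ when $V_0$ is large. By (5), the drift of $V$ is then at least $d\eta_k^2$, and the variance of its increment is at most $C\eta_k^4$. The same argument gives
$$\mathbb P(\zeta<\infty)\le C\sum_k\eta_k^4\Big(V_0+d\sum_{j\le k}\eta_j^2\Big)^{-2}\le C/V_0.\qquad∎$$

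### B.2 Proofs of Section 3

We repeatedly use one observation. For $q\in\partial\mathcal C$ and $\nu\in\partial\gamma(q)$,
$$\nabla\ell(q)=m(q)\nu\ \text{ and }\ \ell(q)>\ell^\star\quad\Longrightarrow\quad m(q)>0. \tag{6}$$
Indeed, $m\le0$ would give $\langle\nabla\ell(q),x-q\rangle=m(\langle\nu,x\rangle-1)\ge0$ for all $x\in\mathcal C$.

**Proof of Lemma 3.3.** A trap $q$ is a local minimizer of $h(u)=\ell(u/\gamma(u))$. Its directional derivatives give $\langle\nabla\ell(q),d\rangle\ge m\,\gamma'(q;d)$ for all $d$. Since $\gamma'(q;x-q)\le0$ for $x\in\mathcal C$, the case $m\le0$ would make $q$ optimal. So $m>0$, and the inequality forces $\partial\gamma(q)=\{\nabla\ell(q)/m\}$.

For genericity, let $F$ be $\mathcal C$ or a facet. The concave function $b\mapsto\min_F(\ell+\langle b,\cdot\rangle)$ is differentiable almost everywhere, and every minimizer is a supergradient. Hence the minimizer is unique for almost every $b$. The set $-\nabla\ell(\partial\mathcal C)$ is also null.

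It remains to consider the map $(q,s)\mapsto s\nu-\nabla\ell(q)$. For a polytope, restrict it to a fixed facet normal $\nu$ and a face of dimension at most $n-2$. The image is null. Outside these finitely many images, every point of $Z$ lies in the relative interior of a facet, and by convexity it minimizes the loss there. This gives (P). For a $C^2$ boundary, take $\nu=\nabla\gamma(q)$. The map is then $C^1$ between $n$-dimensional manifolds, and its regular values satisfy (S). Sard's theorem completes the proof. ∎

**Blocks and occupation measures.** Start at $u$ with $t=\|u\|$ large, and put
$$z_k=\frac{u_k}t,\qquad a=\frac\eta{t^2},\qquad e=t^{-2}+\sup_{s\ge t^2/4}sr'(s),\qquad N=\lceil t^2e^{-1/2}\rceil.$$
Then $Na\to\infty$ and $Nae\to0$ as $t\to\infty$. If $\Lambda<\infty$, then $N\asymp t^3$.

Let $T$ be the minimum of $N$ and the exit time of $z_k$ from $\mathcal K=\{1/2\le\|z\|\le2\}$. Define
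$$\mu_u=\frac1N\,\mathbb E_u\sum_{k<T}\delta_{(z_k,\nu_k)},\qquad w(z,\nu)=\frac{\nabla\ell(q)-m(q)\nu}{\gamma(z)},\quad q=q(z).$$
These measures live on a common compact set. For $k<T$, equation (2) gives
$$\Delta z=-a\Big(\frac r{\gamma(z)}Pg+2t^2r'\langle g,q\rangle z\Big),\qquad \|\Delta z\|\le Ca\|g\|,\qquad\mathbb E_k\Delta z=-a\,(w+o(1)). \tag{7}$$
The $o(1)$ term is uniform, and it is $O(a)$ if $\Lambda<\infty$.

**Lemma B.2 (Averaging).** *Every weak limit $\mu$ of $\mu_u$ as $\|u\|\to\infty$ is a probability measure. For $\mu$-almost every $(z,\nu)$, either $(q(z),\nu)\in Z$ or $\ell(q(z))=\ell^\star$.*

*Proof.* Since $Pg\perp z$, we have $|\Delta\|z\|^2|\le C(ae\|g\|+a^2\|g\|^2)$. Markov's inequality gives $\mathbb P(T<N)\le CNae\to0$, so $\mu$ has mass one.

*Step 1: Smooth test functions.* Let $\bar\nu(z)=\mathbb E_\mu[\nu\mid z]\in\partial\gamma(z)$ and $\bar w=w(z,\bar\nu)$. For $f\in C_c^2(\mathbb R^n)$, sum $\Delta f=\langle\nabla f,\Delta z\rangle+O(\|\Delta z\|^2)$ over $k<T$, take expectations, and divide by $Na$. In the limit,
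$$\int\langle\nabla f,\bar w\rangle\,d\mu=0. \tag{8}$$
By approximation, (8) holds for every $f$ that is $C^1$ near $\mathcal K$.

*Step 2: The mean velocity vanishes.* For $b\in\mathbb R^n$, consider the tilted Moreau envelopes
$$\gamma_{b,j}(z)=\min_y\Big\{\gamma(y)+\langle b,z-y\rangle+\tfrac j2\|z-y\|^2\Big\}.$$
They are $C^1$ and converge uniformly to $\gamma$ as $j\to\infty$. Their gradients are uniformly bounded and converge pointwise to $\nu_b(z)$, the point of $\partial\gamma(z)$ nearest to $b$ [17, Proposition 2.6].

Apply (8) to $\chi\,(\gamma_{b,j}-\gamma_{0,j})$, with $\chi$ an arbitrary smooth function, and let $j\to\infty$. This gives $\langle\nu_b-\nu_0,\bar w\rangle=0$ almost everywhere. The identity holds simultaneously for all rational $b$, and hence for all $b$ by continuity. Taking $b=\bar\nu(z)$ gives $\langle\bar\nu-\nu_0,\bar w\rangle=0$. Now apply (8) to $\ell(z/\gamma_{0,j}(z))$ and let $j\to\infty$:
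$$0=\int\langle w(z,\nu_0),\bar w\rangle\,d\mu=\int\|\bar w\|^2\,d\mu.$$
Thus $\nabla\ell(q)=m\bar\nu$ and $w=(m/\gamma)(\bar\nu-\nu)$ almost everywhere.

*Step 3: No oscillation across suboptimal kinks.* Let $\chi\ge0$ be smooth with compact support in $\{z\ne0:\ell(q(z))>\ell^\star\}$. Convexity of $\gamma$ gives
$$\Delta(\chi\gamma)\ge\langle\chi\nu+\gamma\nabla\chi,\Delta z\rangle-C\|\Delta z\|^2.$$
Summing as in Step 1 and using $\bar w=0$, we obtain
$$0\le\int\chi\langle\nu,w\rangle\,d\mu=\int\chi\langle\nu-\bar\nu,w\rangle\,d\mu=-\int\chi\,\frac m\gamma\,\|\nu-\bar\nu\|^2\,d\mu.$$
By (6), $m>0$ almost everywhere on $\{\chi>0\}$. Hence $\nu=\bar\nu$ and $w=0$ there. ∎

**Proof of Theorem 3.1.** A minimizer of $\ell|_{\partial\mathcal C}$ is a trap, so $Z\ne\emptyset$. By (6) and compactness, $m_0=\min_Zm>0$, and hence $\tau_->0$.

(a) We claim that for all large $\|u\|$,
$$\mathbb E_uV_T\le V(u)-cN. \tag{9}$$
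If $\Lambda<\infty$, Lemma 2.3 gives
$$\frac{\mathbb E_uV_T-V(u)}N=\int D\,d\mu_u+o(1). \tag{10}$$
Since $\max_ZD<0$, Lemma B.2 yields (9).

If $\Lambda=\infty$, doubling makes $\Lambda_{t_k}$ comparable to $\Lambda_t$ for $k<T$. The drift is at most $-c\Lambda_t$ on $\{m>m_0/2\}$ and at most $C\Lambda_t$ elsewhere. The first set has $\mu_u$-mass tending to one, which again yields (9).

Now concatenate blocks. As $T\le N$, the sum of $V$ and $c$ times the elapsed time is a supermartingale along block endpoints, until one of them lies in a fixed large ball. That ball is therefore reached in mean time at most $V(u)/c$. Since $\mathbb E_uV_1$ is bounded on the ball, its mean return times are bounded. Ergodicity follows from (4).

(b) Let $\pi(u)=\mathbb P_u(t_k\asymp k^{1/4})$. Proposition 2.4 gives $\pi\ge1/2$ outside a ball, and (4) then gives $\inf\pi>0$. By Lévy's law, $\pi\equiv1$. Finally, $t_k\to\infty$ implies $x_k-q_k\to0$. ∎

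The exact threshold needs two more facts: saddles take negligible time, and points of $\mathcal A_\eta$ capture the iterates.

**Lemma B.3 (Saddles are negligible).** *Assume (S) and $\Lambda<\infty$. A limit $\mu$ as in Lemma B.2 gives no mass to the ray through a critical point of $\ell|_{\partial\mathcal C}$ that is not a local minimizer.*

*Proof.* Here $w=\nabla h$, where $h=\ell\circ q$ is bounded and $C^2$ away from $0$. By (7), $\mathbb E_k\Delta h\le-a\|\nabla h\|^2+Ca^2$. Since $Na^2\to0$,
$$\mathbb E\sum_{k<T}\big(a\|\nabla h(z_k)\|^2+a^2\big)\le C. \tag{11}$$

*A local submartingale.* Let $v$ be the unit vector of the ray, and use the coordinates $y(z)=z/\langle z,v\rangle-v\in v^\perp$. In them, $h$ has a nonsingular Hessian $A$ at $y=0$. Let $\Pi_-\neq0$ and $\Pi_+$ be the projections onto its negative and positive eigenspaces.

At the critical point, $P\Sigma P^\top$ is positive definite on $v^\perp$. Choose $\beta\in(0,1]$ so that $\operatorname{tr}((\Pi_--\beta\Pi_+)P\Sigma P^\top)>0$. Take $Q\in C_c^\infty(\mathbb R^n)$ equal to $\|\Pi_-y\|^2-\beta\|\Pi_+y\|^2$ near the part of the ray in $\mathcal K$. There,
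$$-\langle\nabla Q,\nabla h\rangle=\frac2{\|z\|^2}\big\langle(\beta\Pi_+-\Pi_-)y,Ay\big\rangle+o(\|y\|^2)\ge c\|y\|^2.$$
Expand $\mathbb E_k\Delta Q$ using (7). By the choice of $\beta$, the second-order term is at least $ca^2$ near the ray. The errors are $O(a^2\|y\|+a^3)$. So for a small fixed $\delta$, large $t$ and $\|y\|\le\delta$,
$$\mathbb E_k\Delta Q\ge ca(\|y\|^2+a),\qquad\mathbb E_k(\Delta Q)^2\le C(a^2\|y\|^2+a^4).$$

Let $\Psi(s)=\operatorname{arsinh}(s/(Ma))$, with $M\ge1$ a constant. The function $1/\Psi'=(s^2+M^2a^2)^{1/2}$ is $1$-Lipschitz and at least $Ma$. Hence, for all $s$ and $d$,
$$\Psi(s+d)-\Psi(s)\ge\Psi'(s)\Big(d-\frac{d^2}{2Ma}\Big).$$
Fix $M$ large. Since $|Q|\le\|y\|^2$, we get $\mathbb E_k\Delta\Psi(Q)\ge ca$ for $\|y\|\le\delta$.

*Localization.* Choose a smooth compactly supported cutoff $\chi$ with values in $[0,1]$. Near $\mathcal K$, let it equal $1$ on the cone $\{\|y\|\le\delta/2\}$ around $v$ and vanish outside the cone $\{\|y\|\le\delta\}$. For small $\delta$, this cone contains no other critical ray, so $\|\nabla\chi\|\le C\|\nabla h\|^2$ on $\mathcal K$. By (11), $\mathbb E\sum_{k<T}|\Delta\chi|\le C$.

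Write $\Psi_k=\Psi(Q(z_k))$, so that $|\Psi_k|\le C\log t$. Summing $\Delta(\chi\Psi)=\chi(z_k)\Delta\Psi+\Psi_{k+1}\Delta\chi$ gives
$$ca\,\mathbb E\sum_{k<T}\chi(z_k)\le C\log t.$$
Since $Na\asymp t$, it follows that $\int\chi\,d\mu_u\to0$. ∎

For a boundary minimizer with $\nabla\ell(x^\star)\ne0$, optimality and $0\in\operatorname{Int}(\mathcal C)$ give $m(x^\star)<0$. For $(q,\nu)\in\Gamma$ with $q$ near $x^\star$, we therefore have
$$\kappa(q,\nu):=-\langle P\nabla\ell(q),x^\star\rangle=\langle\nabla\ell(q),q-x^\star\rangle+|m|\big(1-\langle\nu,x^\star\rangle\big)\ge\ell(q)-\ell^\star. \tag{12}$$

**Lemma B.4 (Capture).** *Under the hypotheses of Theorem 3.4, every $q^\circ\in\mathcal A_\eta$ has a neighborhood $O$ in $\partial\mathcal C$ such that, for $q(u)\in O$,*
$$\mathbb P_u\big(x_k\to q^\circ\text{ and }t_k\asymp k^{1/4}\big)\ge1-C\|u\|^{-2}.$$

*Proof.* We use a $C^2$ function $H\ge0$ on $\mathbb R^n\setminus\{0\}$ that is homogeneous of degree zero and vanishes only on the ray of $q^\circ$.

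- For a trap, let $H=h-\ell(q^\circ)$ near the ray, and interpolate to the constant $1$ elsewhere. Near the ray, $\langle\nabla H,w\rangle=\|w\|^2$.
- For $q^\circ=x^\star$, let $H(u)=\|x^\star\|-\langle u,x^\star\rangle/\|u\|$. On the unit sphere, $\langle\nabla H,w\rangle=\kappa/\gamma$.

By nondegeneracy and (12), $q^\circ$ has a closed neighborhood $U$ over which $\langle\nabla H,w\rangle>0$, except on the ray of $q^\circ$. Shrinking $U$, we also have $D\ge2d>0$ over $U$. Let $\zeta$ be as in Lemma B.1 and put $a_k=\eta/t_k^2$.

Fix $\delta>0$ and let $Y=(H-\delta)_+$. Apply (7) with $t=t_k$. If $q_k\in U$, $Y_k>0$ and $t_k$ is large in terms of $\delta$, compactness gives $\mathbb E_k\Delta H\le-c_\delta a_k$. Moreover, $|\Delta H|\le Ca_k\|g_k\|$. So, for $q_k\in U$ and large $t_k$, Taylor's formula and Young's inequality give
$$\mathbb E_k\Delta(Y^3)\le-3c_\delta a_kY_k^2+Ca_k^2Y_k+Ca_k^3\le-c_\delta a_kY_k^2+C_\delta a_k^3. \tag{13}$$

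Choose $\delta$ with $H\ge2\delta$ on $\partial\mathcal C\setminus U$, and let $O=\{H<\delta\}$. By the definition of $\zeta$, we have $\sum_{k<\zeta}a_k^3\le CV_0^{-1/2}$. Optional stopping in (13) bounds the probability of stopping with $q_\zeta\notin U$ by $CV_0^{-1/2}$. With Lemma B.1, this gives $\mathbb P(\zeta=\infty)\ge1-C\|u\|^{-2}$.

On $\{\zeta=\infty\}$ we have $a_k\asymp k^{-1/2}$. For each rational $\delta>0$, inequality (13) holds for all $k<\zeta$ beyond some deterministic time. Robbins–Siegmund, applied to the stopped process, shows that $Y_k$ converges and $\sum a_kY_k^2<\infty$. Hence $Y_k\to0$ for every such $\delta$. So $H(u_k)\to0$ and $x_k\to q^\circ$. ∎

**Proof of Theorem 3.4.** Let $E$ be the event that $t_k\asymp k^{1/4}$ and $x_k$ converges to a point of $\mathcal A_\eta$. Put $\pi(u)=\mathbb P_u(E)$. We claim that there are $R,c>0$ such that (9) holds whenever $\|u\|>R$ and $\pi(u)<c$.

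Otherwise, by (10), there is a sequence with $\|u\|\to\infty$, $\pi(u)\to0$ and $\mu_u\to\mu$, where $\int D\,d\mu\ge0$. Let $O$ be the union of the open neighborhoods from Lemma B.4. Since $\pi(u_k)$ is a martingale, for large $\|u\|$,
$$\pi(u)\ge\frac1N\,\mathbb E_u\sum_{k<T}\pi(u_k)\ge\frac12\,\mu_u(q\in O).$$
Thus $\mu(q\in\mathcal A_\eta)=0$. By Lemmas B.2 and B.3 and nondegeneracy, $\mu$ is then concentrated over $\mathcal T\setminus\mathcal A_\eta$. There $D<0$, which is a contradiction.

Concatenating blocks as before, the set $\{\|u\|\le R\}\cup\{\pi\ge c\}$ is reached in mean time at most $V(u)/c$. If $\mathcal A_\eta=\emptyset$, then $\pi\equiv0$, and ergodicity follows as in Theorem 3.1.

Otherwise, Lemma B.4 and (4) bound $\pi$ away from zero on this set. The set is visited infinitely often, so Lévy's law gives $\mathbb P_u(E)=1$. Lemma B.4 and (4) also show that each point of $\mathcal A_\eta$ is the limit with positive probability. ∎

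**Proof of Theorem 3.5.** Since $x_k\in r(t_k^2)\,\mathcal C$, convexity and optimality give
$$\ell(x_k)-\ell^\star\ge\langle\nabla\ell(x^\star),x_k-x^\star\rangle\ge\big(1-r(t_k^2)\big)\,|m(x^\star)|. \tag{14}$$

(a) On the given event, $t_k\asymp k^{1/4}$. We discard finitely many initial terms. Let $G_k=\ell(q_k)-\ell^\star$ and $L_k=\langle u_k,x^\star\rangle\asymp k^{1/4}$.

Near $x^\star$, the quantity $1-\langle\nu,x^\star\rangle$ is zero under (P) and $O(\|q-x^\star\|^2)$ under (S). By (12), smoothness of $\ell$ and quadratic growth, $G_k\le\kappa(q_k,\nu_k)\le CG_k$. From (2) and the identity $\langle Pg,x^\star\rangle=\langle Pg,x^\star-q\rangle$,
$$\mathbb E_k\Delta L=\frac{\eta\,\kappa(q_k,\nu_k)}{\gamma(u_k)}+O\big((\Lambda+o(1))\,t_k^{-3}\big),\qquad\operatorname{Var}_k(\Delta L)\le C\big(G_kt_k^{-2}+t_k^{-6}\big).$$
Put $S_K=\sum_{k<K}G_k/t_k$. The martingale strong law gives
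$$\sum_{k<K}\frac{\eta\,\kappa(q_k,\nu_k)}{\gamma(u_k)}=L_K+O\big((\Lambda+o(1))K^{1/4}\big)+o(S_K), \tag{15}$$
and the left side is comparable to $S_K$. Hence $S_K=O(K^{1/4})$ and $\sum_{k<K}G_k=O(\sqrt K)$. Since $\ell(x_k)-\ell(q_k)=O((\Lambda+o(1))k^{-1/2})$, the upper bound follows.

For $\Lambda>0$, the lower bound follows from (14). For $\Lambda=0$, equation (15) gives $S_K\asymp K^{1/4}$. For a sufficiently small $\delta>0$, the indices in $[\delta K,K)$ therefore contribute at least half of $S_K$. On these indices $t_k\asymp K^{1/4}$, so $\sum_{k<K}G_k\asymp\sqrt K$. The difference $\ell(x_k)-\ell(q_k)=o(k^{-1/2})$ is negligible in this case.

(b) Let $\bar r=1-r$ and $\Phi=\bar r^{-2}$. The hypothesis $\Lambda=\infty$ gives $s\bar r(s)\to\infty$. Doubling gives $sr'(s)\le C\bar r(s)$ and $\bar r(s)\le C\bar r(2s)$.

With $s=t_k^2$ large, equation (5) gives $|\Delta s|\le Csr'(s)(1+\|g_k\|^2)$. If the step changes $s$ by at most a factor of two, then
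$$\Delta\Phi\le C\,\frac{s\,r'(s)^2}{\bar r(s)^3}\,(1+\|g_k\|^2)\le\frac{C(1+\|g_k\|^2)}{s\,\bar r(s)}. \tag{16}$$
By Borel–Cantelli and the strong law, almost surely $\max_{k\le K}\|g_k\|=o(K^{1/4})$ and $\sum_{k\le K}\|g_k\|^2=O(K)$.

For large $K$, let $j\le K$ be the last index with $t_j\le K^{1/4}$. Since $J$ is bounded, $t_{j+1}\le2K^{1/4}$, and (16) applies for $j<k<K$. Therefore
$$\Phi(t_K^2)\le\Phi(4\sqrt K)+o(K)=o(K).$$
This means that $\sqrt K\,\bar r(t_K^2)\to\infty$, and (14) completes the proof. ∎

### B.3 Proofs of Section 4

**Proof of Theorem 4.1.** The ratio $t^3\psi_v'/\psi_v^2$ is bounded on $\mathcal C$ because $r(0)>0$. Off $\mathcal C$, it equals $2\Lambda_t/(r^2\|q\|)$. Hence $\eta_0<\infty$.

Since $\|F_\phi\|\ge1$, the Frobenius norm of the last layer satisfies
$$\Delta\|W\|_F^2\ge X_k:=-2\eta\langle J(u_k)u_k,g_k\rangle+\eta^2\|J(u_k)^\top g_k\|^2.$$
For $u=tv$, put $\omega(u)=(\psi_v(t)/t)^2=(r/\max\{1,\gamma(u)\})^2$. This function is continuous on $\mathbb R^n$ with values in $(0,1]$.

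We have $Ju=t\psi_v'(t)v$, and the compression of $J$ to $u^\perp$ is $\sqrt\omega\,I$. Thus $\|J\|_F^2\ge(n-1)\omega$. Moreover, $\|Ju\|\le C\omega$ and $\|J\|^2\le C\omega$. Let $\omega_k=\mathbb E_\xi\,\omega(W_kF_{\phi_k}(\xi))$. Conditionally on the history before $\xi_k$ is drawn,
$$\mathbb E X_k\ge\eta(\eta-\eta_0)(n-1)\sigma^2\omega_k,\qquad\mathbb E X_k^2\le C\omega_k.$$

On $\{\sum\omega_k=\infty\}$, the martingale strong law gives $\sum_{k<K}X_k\to\infty$, so $\|W_K\|_F\to\infty$. On the complementary event, $\omega_k\to0$. The function $(W,\phi)\mapsto\mathbb E_\xi\,\omega(WF_\phi(\xi))$ is continuous and positive, so the parameters eventually leave every compact set. ∎
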